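# A Direct Proof of the Leverage Score Running Time for Regression and ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times d}$ have rows $a_i$, leverage scores $\sigma_i$, and at most $s$ nonzero entries per row. Agarwal, Kakade, Kidambi, Lee, Netrapalli and Sidford showed that least squares regression on $A$ can be solved to relative accuracy $\epsilon$ in time
$$\widetilde O\Big(\Big(\mathrm{nnz}(A)+\Big(d+\frac{\sum_i\|a_i\|\sqrt{\sigma_i}}{\sqrt{\lambda_{\min}(A^\top A)}}\Big)s\Big)\log\epsilon^{-1}\Big).$$
Their proof combines accelerated coordinate descent, a dual proximal point reduction, matrix concentration and preconditioning. We replace all four by one explicit iteration, analyzed by expanding three squares and summing. The whole proof, including the estimation of leverage scores, uses no outside result beyond the scalar inequalities of Markov and Hoeffding. The same iteration gives their theorem on empirical risk minimization (ERM), with a better dependence on the curvature parameter.

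## 1 Introduction

Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, how quickly can one minimize $\|Ax-b\|^2$ by a method that preserves the sparsity of the rows? Agarwal et al. [AKK+17] gave a running time in which each row is charged according to its norm and its leverage score. In this paper we derive that running time from first principles.

**Definition 1 (Regression).** Let $A$ have full column rank and rows $a_1,\dots,a_n$, and put $H=A^\top A$. Let $x_*$ minimize $f(x)=\frac12\|Ax-b\|^2$. Given a starting point $x_0$, a vector $y$ is an *$\epsilon$-solution* if $f(y)-f(x_*)\le\epsilon\,(f(x_0)-f(x_*))$, or equivalently if
$$\|y-x_*\|_H^2\le\epsilon\,\|x_0-x_*\|_H^2 .$$

**Definition 2 (Parameters).** The *leverage score* of row $i$ is $\sigma_i=\sigma_i(A)=a_i^\top H^{-1}a_i$. We write $s$ for the largest number of nonzero entries in a row. For a given $\mu$ with $0<\mu\le\lambda_{\min}(H)$, we put
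$$S=\frac1{\sqrt\mu}\sum_{i=1}^n\|a_i\|\sqrt{\sigma_i}.$$

The algorithm of [AKK+17] uses the value $\lambda_{\min}(H)$, which corresponds to $\mu=\lambda_{\min}(H)$.

### 1.1 Previous Results

Accelerated coordinate descent [AQRY16, NS17], run on the duals of a sequence of proximal subproblems [FGKS15, LMH15], finds an $\epsilon$-solution in time $\widetilde O((n+\sum_i\|a_i\|/\sqrt\mu)\,s\log\epsilon^{-1})$. The proof in [AKK+17] is built on this solver. It samples rows by leverage score and invokes matrix concentration [CLM+15] to show that the sample approximates $H$ spectrally. It then runs the solver on the sample inside a preconditioned iteration. The scores are estimated by random projection [SS08] along a sequence of regularized problems [LMP13]. We are not aware of another proof of the bound in terms of $S$.

Two other lines of work are close to our argument. Accelerated versions of the randomized Kaczmarz method [SV09] are analyzed in [LS13, LW16, GHRS18], but for consistent systems.

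Accelerated stochastic gradient methods with averaging [JKK+18, VF22] do allow a nonzero residual, and are analyzed through the covariance of their iterates. Their rates involve the product of a statistical condition number $\tilde\kappa\ge d$ and a fourth moment parameter $R^2\ge\operatorname{tr}H$. They therefore lead to the iteration count $\sqrt{d\operatorname{tr}(H)/\mu}$, which can be much larger than $S$.

### 1.2 Our Results

We give a new proof of the main theorem of [AKK+17], numbered Theorem 5 there.

**Theorem 3 (Regression Running Time).** *There is an algorithm which, given $A,b,x_0,\mu$ and $\epsilon,\delta\in(0,\frac12)$, with probability at least $1-\delta$ returns an $\epsilon$-solution in time*
$$\widetilde O\big((\mathrm{nnz}(A)+(d+S)\,s)\log\epsilon^{-1}\big).$$

Here $\widetilde O$ suppresses factors polylogarithmic in $n$, $\operatorname{tr}(H)/\mu$ and $1/\delta$. The original statement is the case $\mu=\lambda_{\min}(H)$ and $\delta=1/\mathrm{poly}(n)$. Since $\sum_i\sigma_i=d$, Cauchy–Schwarz then gives $S\le\sqrt{d\,\kappa_{\rm sum}}$, where $\kappa_{\rm sum}=\operatorname{tr}(H)/\lambda_{\min}(H)$. This yields the bound $\widetilde O((n+\sqrt{d\,\kappa_{\rm sum}})\,s\log\epsilon^{-1})$ of their abstract.

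*Remark on the statement.* The display in Theorem 5 of the arXiv version of [AKK+17] has $\sigma_i$ in place of $\sqrt{\sigma_i}$. This is a misprint: the square root is present in the proof of that theorem, in Theorem 10 on which the proof rests, and in the generalization, Theorem 7. Read literally, the display could be applied to $\lceil\kappa^{1/3}\rceil$ stacked copies of any invertible square matrix, with $\kappa$ the condition number of $H$, and would solve the system in time $\widetilde O(ds\,\kappa^{1/3}\log\epsilon^{-1})$. Neither that paper nor this one proves such a bound.

Our main lemma also applies to the ERM problem considered in [AKK+17].

**Definition 4 (ERM).** Let $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ be twice differentiable with $1/M\le\psi_i''\le M$, and suppose each $\psi_i'$ can be evaluated in constant time. The task is to minimize $F(x)=\sum_i\psi_i(a_i^\top x)$.

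**Theorem 5 (ERM Running Time).** *With probability at least $1-\delta$, one can find $y$ with $F(y)-\min F\le\epsilon\,(F(x_0)-\min F)$ in time*
$$\widetilde O\big((\mathrm{nnz}(A)+(dM^4+SM^2)\,s)\log\epsilon^{-1}\big).$$

Theorem 7 of [AKK+17] has $dM^5+SM^3$ in place of $dM^4+SM^2$.

### 1.3 Our Approach

The following picture motivates the algorithm; the proofs do not rely on it. To approximate $z=H^{-1}c$, release the frictionless system $\dot x=v$, $\dot v=c-Hx$ from $x=v=0$. It conserves the energy $\|x-z\|^2+\|v\|_{H^{-1}}^2$. The average position $\bar x$ over $[0,T]$ satisfies $TH(\bar x-z)=-v(T)$, so
$$\|\bar x-z\|_H\le\frac{\|z\|}{T}\le\frac{\|z\|_H}{T\sqrt\mu}.$$
Thus a time $T$ of order $1/\sqrt\mu$ reduces the error by a constant factor.

Now take steps of length $h$, and estimate the force at each step from one row $i$, drawn with probability $p_i$. Write $r_i=a_i^\top(x-z)$. Through sampling noise, row $i$ adds about $h^2\sigma_ir_i^2/p_i$ to the expected energy. A Kaczmarz projection along the same row removes about $p_ir_i^2/\|a_i\|^2$. These balance row by row when
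$$p_i\approx h\,\|a_i\|\sqrt{\sigma_i}.$$
Since the $p_i$ sum to one, the number of steps $T/h$ is of order $S$.

This balance is what we contribute. It requires the sampled row to be scaled by $1/p_i$ in the velocity update and by $1/\|a_i\|^2$ in the position update. It removes the need for a dual problem, an inner solver and a spectral sparsifier.

The other ingredients are known:

- Potentials that pair the Euclidean norm with the $H^{-1}$ norm appear in [LW16, GHRS18, JKK+18].
- Undamped momentum with averaging is used for least squares in [DFB17]. With exact gradients and restarts, it is used for convex functions in [WSF+26].
- Bounding an average by summing the recursion is the argument of [PJ92].
- Restarting from the residual is iterative refinement, or variance reduction as in [JZ13].
- To compute the scores we keep the plan of [AKK+17], which draws on [SS08, LMP13]; see also [KLM+14]. We prove this step in full. Measuring the solver's error in the $H$ norm makes the estimates purely multiplicative, so no additive errors need to be tracked.

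### 1.4 Paper Organization

Section 2 fixes notation. Section 3 solves regression given overestimates of the leverage scores. Section 4 computes such overestimates and completes the proof of Theorem 3. Section 5 proves Theorem 5.

## 2 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $\preceq$ for the semidefinite order, and $\mathrm{nnz}(A)$ for the number of nonzero entries of $A$. Zero rows do not affect the minimizer and are discarded, so $d\le n\le\mathrm{nnz}(A)$. Real arithmetic and drawing a uniform or Gaussian number have unit cost.

We use the elementary facts
$$\sigma_i\le1,\qquad \sum_i\sigma_i=d,\qquad \sigma_i\le\|a_i\|^2/\mu .$$
We also use one case of Hoeffding's inequality [Hoe63]: if each of $k$ independent trials fails with probability at most $1/4$, then the probability that at least half of them fail is at most $e^{-k/8}$.

## 3 Regression Given Leverage Score Overestimates

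In this section we are given $u\in\mathbb R^n$ with $u_i\ge\sigma_i$ for every $i$, and we put $S_u=\sum_i\|a_i\|\sqrt{u_i}/\sqrt\mu$.

> **Algorithm 1:** $\mathtt{Epoch}_{A,u,\mu}(c)$
>
> Let $w_i=\|a_i\|\min\{\sqrt{u_i},\ \|a_i\|/\sqrt\mu\}$, $\ h=1/(2\sum_iw_i)$, $\ p_i=2hw_i$ and $N=\lceil40/(h\sqrt\mu)\rceil$.
>
> Set $x_1=v_1=0$. For $t=1,\dots,N$, draw a fresh index $i$ from the distribution $p$ and set
> $$\begin{aligned}y_t&=x_t+hv_t,& g_t&=\frac{a_i^\top y_t}{p_i}\,a_i-c,\\ x_{t+1}&=y_t-\frac{a_i^\top y_t}{\|a_i\|^2}\,a_i,\qquad& v_{t+1}&=v_t-hg_t .\end{aligned}$$
>
> **Output:** $\bar y=\frac1N\sum_{t=1}^Ny_t$.

**Lemma 6 (One Epoch).** *Let $c\in\mathbb R^d$ and $z=H^{-1}c$. The output of Algorithm 1 satisfies*
$$\mathbb E\|\bar y-z\|_H^2\le\tfrac14\|z\|_H^2 .$$
*After $O(\mathrm{nnz}(A))$ preprocessing that does not depend on $c$, the algorithm runs in time $\widetilde O(d+S_us)$.*

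*Proof.* Since $\sigma_i\le\min\{u_i,\|a_i\|^2/\mu\}$, we have
$$2h\|a_i\|\sqrt{\sigma_i}\ \le\ p_i\ \le\ 2h\|a_i\|^2/\sqrt\mu. \tag{3.1}$$
Let $\mathbb E_t$ denote expectation over the $t$-th index, given the earlier ones. Define
$$e_t=y_t-z,\qquad \Phi_t=\|x_t-z\|^2+\|v_t\|_{H^{-1}}^2,\qquad Q(x)=\sum_ip_i\frac{(a_i^\top x)^2}{\|a_i\|^2}.$$

*The noise.* The random matrix $G=a_ia_i^\top/p_i$ has mean $H$. By the lower bound in (3.1), every fixed $x$ satisfies
$$\mathbb E\|Gx\|_{H^{-1}}^2=\sum_i\frac{\sigma_i(a_i^\top x)^2}{p_i}\le\frac{Q(x)}{4h^2}.$$
Now $g_t=Ge_t+(Gz-\mathbb E\,Gz)$. Using $\|\alpha+\beta\|^2\le2\|\alpha\|^2+2\|\beta\|^2$ and bounding the variance of $Gz$ by its second moment, we get
$$\mathbb E_tg_t=He_t,\qquad 2h^2\,\mathbb E_t\|g_t\|_{H^{-1}}^2\le Q(e_t)+Q(z). \tag{3.2}$$

*The energy.* The three updates give
$$\begin{aligned}
\|e_t\|^2&=\|x_t-z\|^2+2h\,e_t^\top v_t-h^2\|v_t\|^2,\\
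\mathbb E_t\|v_{t+1}\|_{H^{-1}}^2&=\|v_t\|_{H^{-1}}^2-2h\,e_t^\top v_t+h^2\,\mathbb E_t\|g_t\|_{H^{-1}}^2,\\
\mathbb E_t\|x_{t+1}-z\|^2&=\|e_t\|^2-Q(e_t)+Q(z).
\end{aligned}$$
The first identity expands $x_t-z=e_t-hv_t$. The second uses $\mathbb E_tg_t=He_t$. For the third, note that $e_t$ and $x_{t+1}-z$ differ only in their components along $a_i$. These components are $a_i^\top e_t/\|a_i\|$ and $-a_i^\top z/\|a_i\|$ respectively.

When we add the three identities, the cross terms cancel. By (3.2),
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-Q(e_t)+Q(z)+h^2\,\mathbb E_t\|g_t\|_{H^{-1}}^2\le\Phi_t+2Q(z)-h^2\,\mathbb E_t\|g_t\|_{H^{-1}}^2 .$$
Summing over $t$ and using $\Phi_1=\|z\|^2$ yields
$$\mathbb E\|v_{N+1}\|_{H^{-1}}^2+h^2\sum_{t=1}^N\mathbb E\|g_t\|_{H^{-1}}^2\le\|z\|^2+2NQ(z). \tag{3.3}$$

*The average.* Since $v_{N+1}=-h\sum_tg_t$, we have
$$hN\cdot H(\bar y-z)=-v_{N+1}-h\sum_{t=1}^N(g_t-He_t).$$
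The terms $g_t-He_t$ are martingale differences, so the expected squared $H^{-1}$ norm of their sum is at most $\sum_t\mathbb E\|g_t\|_{H^{-1}}^2$. Taking squared $H^{-1}$ norms of both sides, we see that $(hN)^2\,\mathbb E\|\bar y-z\|_H^2$ is at most twice the left side of (3.3).

We have $\|z\|^2\le\|z\|_H^2/\mu$, and the upper bound in (3.1) gives $Q(z)\le2h\|z\|_H^2/\sqrt\mu$. As $hN\sqrt\mu\ge40$, we conclude that
$$\mathbb E\|\bar y-z\|_H^2\le\Big(\frac2{(hN\sqrt\mu)^2}+\frac8{hN\sqrt\mu}\Big)\|z\|_H^2\le\frac14\|z\|_H^2 .$$

*The running time.* There are $N\le1+80S_u$ steps. We precompute the row norms and the partial sums of $p$, so an index can be drawn in time $O(\log n)$.

We maintain $x$, $v$ and the running sum $Y$ of the $y_t$ by the standard device of lazy updates. Suppose $r$ consecutive sampled rows vanish in coordinate $j$. By induction on $r$, those steps map the $j$-th coordinates $(v,x,Y)$ to
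$$\Big(v+rhc_j,\quad x+rhv+\tbinom r2h^2c_j,\quad Y+rx+\tbinom{r+1}2hv+\tbinom{r+1}3h^2c_j\Big).$$
So if we record when each coordinate was last updated, we can bring it up to date in constant time. Each step needs only the at most $s$ coordinates in the support of its row. Initialization and output take time $O(d)$. ∎

Applying an epoch to the residual, repeatedly, gives a regression algorithm.

> **Algorithm 2:** $\mathtt{Refine}_{A,u,\mu}(x_0,b,\epsilon)$
>
> Set $x=x_0$. Repeat $\lceil\log_4\epsilon^{-1}\rceil$ times: $\ x\leftarrow x+\mathtt{Epoch}_{A,u,\mu}(A^\top(b-Ax))$.
>
> **Output:** $x$.

**Theorem 7.** *Algorithm 2 runs in time $\widetilde O((\mathrm{nnz}(A)+S_us)\log\epsilon^{-1})$, and its output satisfies $\mathbb E\|x-x_*\|_H^2\le\epsilon\|x_0-x_*\|_H^2$.*

*Proof.* For $c=A^\top(b-Ax)$ we have $H^{-1}c=x_*-x$. By Lemma 6, each repetition multiplies $\mathbb E\|x-x_*\|_H^2$ by at most $1/4$. Forming $c$ takes time $O(\mathrm{nnz}(A))$. ∎

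## 4 Regression Without Leverage Score Overestimates

We first show that regression against Gaussian vectors turns any overestimates into constant factor estimates.

> **Algorithm 3:** $\mathtt{Estimate}(A,u,\mu,k)$, for odd $k$
>
> Independently for $j=1,\dots,k$, draw $\xi_j\sim N(0,I_n)$ and let $y_j=\mathtt{Refine}_{A,u,\mu}(0,\xi_j,10^{-4}/d)$.
>
> **Output:** $\tau_i=100\cdot\operatorname{median}_j\,(a_i^\top y_j)^2$ for each row $i$.

**Lemma 8 (Estimating Leverage Scores).** *Suppose $u_i\ge\sigma_i$ for all $i$. Then Algorithm 3 runs in time $\widetilde O(k(\mathrm{nnz}(A)+S_us))$. For each $i$, we have $\sigma_i\le\tau_i\le1600\,\sigma_i$ with probability at least $1-e^{-k/8}$.*

*Proof.* The running time follows from Theorem 7. Fix $i$ and $j$. The exact solution $z=H^{-1}A^\top\xi_j$ is a centered Gaussian with covariance $H^{-1}$. Hence $\mathbb E\|z\|_H^2=d$, and $\gamma=a_i^\top z/\sqrt{\sigma_i}$ is a standard normal variable. Theorem 7 gives $\mathbb E\|y_j-z\|_H^2\le10^{-4}$. By Markov's inequality and the bound $0.4$ on the normal density,
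$$\Pr[\|y_j-z\|_H>0.1]\le0.01,\qquad\Pr[|\gamma|>3.9]\le0.07,\qquad\Pr[|\gamma|<0.2]\le0.16 .$$

With probability at least $3/4$, none of these three events occurs. In that case Cauchy–Schwarz gives $|a_i^\top(y_j-z)|\le0.1\sqrt{\sigma_i}$, and therefore $0.1\sqrt{\sigma_i}\le|a_i^\top y_j|\le4\sqrt{\sigma_i}$. By Hoeffding's inequality, with probability at least $1-e^{-k/8}$ these bounds hold for more than half of the indices $j$, and hence for the median. ∎

It remains to find overestimates to start from. Let $A_\eta$ be $A$ with the $d$ rows of $\sqrt\eta\,I$ appended, so that $A_\eta^\top A_\eta=H+\eta I\succeq\eta I$. For $i\le n$ we have $\sigma_i(A_\eta)=a_i^\top(H+\eta I)^{-1}a_i$. Since inversion reverses the semidefinite order,
$$\sigma_i(A_\eta)\le\sigma_i(A),\qquad\sigma_i(A_{\eta/2})\le2\sigma_i(A_\eta),\qquad\sigma_i(A)\le2\sigma_i(A_\eta)\ \text{ if }\eta\le\mu. \tag{4.1}$$
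For large $\eta$ the row norms supply overestimates. We then halve $\eta$ repeatedly.

> **Algorithm 4:** $\mathtt{Scores}(A,\mu,\delta)$
>
> Let $L=\lceil\log_2(\operatorname{tr}(H)/\mu)\rceil$, and let $k$ be the least odd integer with $k\ge8\ln(2n(L+1)/\delta)$.
>
> Set $\eta=\operatorname{tr}H=\sum_i\|a_i\|^2$, and $u_i=\|a_i\|^2/\eta$ for $i\le n$.
>
> While $\eta>\mu$:
> 1. Let $\tau=\mathtt{Estimate}(A_\eta,(u_1,\dots,u_n,1,\dots,1),\eta,k)$.
> 2. Set $u_i\leftarrow2\tau_i$ for $i\le n$, and $\eta\leftarrow\eta/2$.
>
> **Output:** $\hat u=2u$.

**Lemma 9.** *With probability at least $1-\delta/2$, Algorithm 4 runs in time $\widetilde O(\mathrm{nnz}(A)+(d+S)s)$ and its output satisfies $\sigma_i(A)\le\hat u_i\le6400\,\sigma_i(A)$ for all $i$.*

*Proof.* We show that the loop maintains the invariant
$$\sigma_i(A_\eta)\le u_i\le3200\,\sigma_i(A)\qquad\text{for all }i\le n. \tag{4.2}$$
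It holds initially, because then $H\preceq\eta I\preceq H+\eta I$.

Suppose it holds at the start of an iteration. The appended rows have leverage score at most $1$, and $\eta\le\lambda_{\min}(A_\eta^\top A_\eta)$, so Lemma 8 applies to the call in step 1. Together with (4.1), it shows that except with probability $ne^{-k/8}$, all $i\le n$ satisfy
$$\sigma_i(A_{\eta/2})\le2\sigma_i(A_\eta)\le2\tau_i\le3200\,\sigma_i(A_\eta)\le3200\,\sigma_i(A).$$
This is (4.2) after step 2. There are $L$ iterations, so the total failure probability is at most $nLe^{-k/8}\le\delta/2$. On exit $\eta\le\mu$, and the bounds on $\hat u$ follow from (4.1) and (4.2).

For the running time, $A_\eta$ has $\mathrm{nnz}(A)+d$ nonzero entries, at most $s$ per row. In each call we have $\eta>\mu$, so by (4.2) the quantity $S_u$ of that call is
$$\sum_{i=1}^n\frac{\|a_i\|\sqrt{u_i}}{\sqrt\eta}+d\le\sqrt{3200}\,S+d .$$
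Since $k$ and $L$ are $\widetilde O(1)$, Lemma 8 gives the stated time. ∎

*Proof of Theorem 3.* Compute $\hat u=\mathtt{Scores}(A,\mu,\delta)$ and return $\mathtt{Refine}_{A,\hat u,\mu}(x_0,b,\epsilon\delta/2)$. Condition on the event of Lemma 9. Then $\hat u$ overestimates the leverage scores and $S_{\hat u}\le80S$, so Theorem 7 gives the running time. By Theorem 7 and Markov's inequality, the output fails to be an $\epsilon$-solution with probability at most $\delta/2$. ∎

## 5 Extension to ERM

After preprocessing, an epoch makes no pass over $A$. We can therefore use it to precondition each step of the variance reduced method of [JZ13]. Let $u$ satisfy $\sigma_i\le u_i\le6400\,\sigma_i$, and put $U=\sum_iu_i=O(d)$.

> **Algorithm 5:** $\mathtt{ERMRound}(x_0)$
>
> Compute $\nabla F(x_0)$. Set $x=x_0$ and $m=\lceil100UM^2\rceil$. Repeat $\lceil3M^2\rceil$ times:
> 1. Draw $m$ independent indices, with $\Pr[i]=u_i/U$. Let $g$ be $\nabla F(x_0)$ plus the average over these indices of $\frac U{u_i}\big(\psi_i'(a_i^\top x)-\psi_i'(a_i^\top x_0)\big)a_i$.
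> 2. Let $y=\mathtt{Epoch}_{A,u,\mu}(g)$, and set $x\leftarrow x-y/M$.
>
> **Output:** $x$.

*Proof of Theorem 5.* Let $x_*$ now denote the minimizer of $F$, and let $\Delta(x)=F(x)-F(x_*)$. For any $\psi$ with $0\le\psi''\le M$,
$$(\psi'(\alpha)-\psi'(\beta))^2=2\int_\beta^\alpha\psi''(t)\,(\psi'(t)-\psi'(\beta))\,dt\le2M\big(\psi(\alpha)-\psi(\beta)-\psi'(\beta)(\alpha-\beta)\big).$$
Summing over the rows and using $\nabla F(x_*)=0$ gives $\sum_i(\psi_i'(a_i^\top x)-\psi_i'(a_i^\top x_*))^2\le2M\Delta(x)$ for every $x$.

Consider one repetition, and condition on its starting point $x$. The vector $g$ has mean $\nabla F(x)$. Since $\sigma_i\le u_i$, its variance satisfies
$$V:=\mathbb E\|g-\nabla F(x)\|_{H^{-1}}^2\le\frac Um\sum_i\big(\psi_i'(a_i^\top x)-\psi_i'(a_i^\top x_0)\big)^2\le\frac{\Delta(x)+\Delta(x_0)}{25M}.$$
Put $D=\|\nabla F(x)\|_{H^{-1}}^2$. By Lemma 6,
$$\mathbb E\|y-H^{-1}\nabla F(x)\|_H^2\le2\cdot\tfrac14(D+V)+2V=\tfrac12D+\tfrac52V .$$
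Since $H/M\preceq\nabla^2F\preceq MH$, we have $D\ge2\Delta(x)/M$ and
$$\Delta(x-y/M)\le\Delta(x)+\frac1{2M}\big(\|y-H^{-1}\nabla F(x)\|_H^2-D\big).$$
Combining these bounds,
$$\mathbb E\,\Delta(x-y/M)\le\Delta(x)-\frac D{4M}+\frac{5V}{4M}\le\Big(1-\frac9{20M^2}\Big)\Delta(x)+\frac{\Delta(x_0)}{20M^2}.$$
After $\lceil3M^2\rceil$ repetitions, $\mathbb E\,\Delta(x)\le(e^{-27/20}+\frac19)\Delta(x_0)\le\frac12\Delta(x_0)$.

One round takes time $\widetilde O(\mathrm{nnz}(A)+M^2(m+S)s)$, where $m=O(dM^2)$. We compute $u$ once by Lemma 9 and run $\lceil\log_2(2/(\epsilon\delta))\rceil$ rounds, each from the output of the previous one. Markov's inequality completes the proof. ∎
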